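# Counting the Inputs That Make a Firing-Rate Network Contracting

Claude

*Autonomous unpublished manuscript*

**Abstract.** One input suffices to stabilize a generic linear system. We ask how many inputs are needed to make a firing-rate neural network contracting, when the input matrix may be designed together with the feedback. First, we give an exact formula for the S-contraction certificate of Gokhale, Proskurnikov, Kawano, and Bullo. The least number of inputs is the largest number of directions in which the circle criterion fails at a single frequency, minimized over diagonal multipliers. Second, we evaluate this number for large Gaussian networks with any correlation between reciprocal synapses. Per neuron, it converges in probability to an explicit tail of the semicircle law. For independent weights of variance $g^2/n$, the limit is positive exactly when $g>1/\sqrt2$ and tends to $1/2$ as $g\to\infty$, whereas inputs attached to single neurons must reach a fraction $(1-1/(2g^2))_+$ of the network. Third, we show that linear growth is not an artifact of the certificate. For independent Gaussian weights with $g>1$, with high probability, no continuous time-invariant controller of finite order with fewer than $\varepsilon(g)n$ inputs makes the ReLU network contracting in some norm for every constant bias unknown to the controller.

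## I. Introduction

*a) Motivation:* A contracting network forgets its initial condition, whatever signal drives it. Gokhale, Proskurnikov, Kawano, and Bullo [1] certify this property for firing-rate networks by a matrix inequality, which they call S-contraction. They use it to design the state feedback and the observer required by their separation principle. The input and output matrices are given in advance, and the designs may be infeasible.

This raises a prior question: how many actuators and sensors does a network need? Linear stabilizability is shown in [1] to be necessary, but it generically holds with one input and so says little. A feedback that enforces contraction must work for every pattern of active and inactive neurons. It is not clear whether a few well-chosen inputs can do this for a large network.

*b) Relevant Literature:* Contraction certificates for firing-rate networks appear in [1]–[3]; see [4] for recent stability certificates with asymmetric weights. For a fixed input matrix, [1] characterizes feasibility of the design by a projected matrix inequality. Nozari and Cortés [5] relate feedback stabilization of linear-threshold networks to the stability of the unactuated subnetwork. For linear networks, the least number of inputs for controllability is the largest geometric multiplicity of an eigenvalue [6], although bounded control energy can require a fixed fraction of the nodes [7].

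The case of zero inputs in our formula is the circle criterion, combined with the Kalman–Yakubovich–Popov lemma [8]. The closest algebraic results that we know are the Li–Sze description of higher-rank numerical ranges through isotropic subspaces [9], and the indefinite factorizations of matrix polynomials of Ran and Rodman [10]. Our Lemma 2 is a real symplectic relative of the former.

Gaussian networks with independent weights become chaotic at gain $g=1$ [11], and correlated reciprocal weights lead to the elliptic ensemble [12]. Low-rank feedback can train such networks to follow prescribed trajectories [13], which is a weaker goal than contraction. The threshold $1/\sqrt2$ reflects the numerical radius of a Ginibre matrix [14]. We are not aware of an earlier exact count of the inputs needed for contraction, or of a linear lower bound for random networks that covers nonlinear dynamic feedback.

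*c) Contributions:* First, we prove a *counting circle criterion* (Theorem 3). It gives the least number of inputs with which linear state feedback achieves S-contraction. The same number of outputs is necessary and sufficient for an S-contracting observer. The count is a maximum over frequencies, so failures at different frequencies can share an input.

Second, we find the limit of this number per neuron for Gaussian networks (Theorem 5). We do so both for designed inputs and for inputs attached to single neurons. The main step is a lower bound that holds for all diagonal multipliers at once, with no restriction on their condition number.

Third, for independent Gaussian weights with $g>1$, we prove a linear lower bound that uses no certificate (Theorem 9). It covers every norm and every continuous time-invariant controller of finite order that does not know the bias. Its constant is small, and we do not claim that it is sharp.

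Section II gives background. Sections III, IV, and V contain the three results, and the appendices prove two probabilistic lemmas.

## II. Background

*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Set $\operatorname{He}Y=(Y+Y^*)/2$, and let $n_+(Y)$ be the number of positive eigenvalues of a Hermitian matrix. The submatrix with rows $T$ and columns $U$ is $W_{TU}$. Vectors indexed by a subset are extended by zero. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### A. S-contraction

Consider the firing-rate network
$$\dot x=-x+\Psi(Wx+Bu),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The activation $\Psi$ acts coordinatewise with slopes in $[0,1]$, and may include a constant bias. Suppose that $P\succ0$ and a diagonal $Q\succ0$ satisfy
$$\begin{bmatrix}-2(1-c)P&P+W^\top Q\\ P+QW&-2Q\end{bmatrix}\preceq0 \tag{2}$$
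with $c>0$. Then $W$ is called *S-contracting*, and (1) contracts at rate $c$ in the norm $(x^\top Px)^{1/2}$ for every such activation [1, Table I].

Throughout, we fix $c\in[0,1)$ and put $a=1-c$. We say that a diagonal $Q\succ0$ *certifies* $W$ if (2) holds strictly for some symmetric $P$, which is then positive definite. This is equivalent to (2) holding with some rate greater than $c$. One direction follows by continuity. For the other, lowering the rate subtracts a positive multiple of $\operatorname{diag}(P,0)$, and the lower right block is negative definite. In particular, $c=0$ corresponds to S-contraction at an unspecified rate.

**Definition 1 (Input numbers).** Let $m_c(W)$ be the least $m$ for which there are $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$ such that some $Q$ certifies $W+BK$. Let $m_c^{\rm node}(W)$ be the same minimum when the columns of $B$ must be coordinate vectors.

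The observer of [1] has synaptic matrix $W-LC$. Hence $m_c(W)$ is also the least number of outputs for which this observer can be certified.

### B. Symplectic normal form

Let $\mathcal J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ act on pairs $(x,p)\in\mathbb R^{2n}$. A real subspace is *isotropic* if $v^\top\mathcal Jv'=0$ for all $v,v'$ in it.

**Lemma 1 (Williamson [15]).** Let $\Phi$ be real symmetric, and let $\mathcal J\Phi$ have distinct eigenvalues. In suitable real symplectic coordinates, the quadratic form of $\Phi$ is a sum of forms in disjoint sets of variables, each of one of the following types:

- (i) $\lambda xp$ or $\lambda(x_1p_1+x_2p_2)+\lambda'(x_1p_2-x_2p_1)$, with $\lambda>0$;
- (ii) $\beta(x^2+p^2)$, with $\beta>0$;
- (iii) $-\gamma(x^2+p^2)$, with $\gamma>0$.

The blocks of type (i) correspond to the eigenvalues off the imaginary axis.

### C. Gaussian networks

A *Gaussian network* with gain $g>0$ and reciprocity $\tau\in[-1,1]$ has a centered Gaussian synaptic matrix with
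$$\mathbb E[W_{ij}W_{kl}]=\frac{g^2}{n}(\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}). \tag{3}$$
One can take $W=gn^{-1/2}(b_1G+b_2G^\top)$, where $G$ has independent standard Gaussian entries, $b_1^2+b_2^2=1$, and $2b_1b_2=\tau$. The entries of $W$ are independent when $\tau=0$.

Let $\alpha(r)$ be the mass of $(1,\infty)$ under the centered semicircle law of radius $r$. Thus $\alpha(r)=0$ for $r\le1$, and
$$\alpha(r)=\frac{\vartheta-\sin\vartheta\cos\vartheta}{\pi},\qquad \vartheta=\arccos\frac1r,\qquad r\ge1. \tag{4}$$
We use the following standard facts [16], [17]. All limits are in probability.

- (G1) $\|G\|/\sqrt n\to2$. Hence $\|W\|\le3g$ w.h.p.
- (G2) For fixed $s\in\mathbb C$, the matrix $\operatorname{He}(sW)$ is a Wigner matrix. Its off-diagonal variance is $r(s)^2/(4n)$, where
$$r(s)^2=2g^2\big(|s|^2+\tau\operatorname{Re}s^2\big).$$
Its spectral distribution tends to the semicircle law of radius $r(s)$, and its largest eigenvalue tends to $r(s)$.
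- (G3) If $\tau=0$, then $n^{-1}\operatorname{tr}\big((W^j)^\top W^l\big)\to g^{2j}\delta_{jl}$ for fixed $j,l\ge0$.

## III. A Counting Circle Criterion

For a diagonal $Q\succ0$ and $\omega\in\mathbb R$, define
$$H_Q(\omega)=\operatorname{He}\Big(Q\Big(\frac{W}{a+i\omega}-I\Big)\Big).$$
Let $\nu_Q(\omega)$ be the number of nonnegative eigenvalues of $H_Q(\omega)$. The circle criterion asks that $\nu_Q$ vanish identically. We show that when it does not, its maximum is the number of missing inputs. The proof rests on the following lemma.

**Lemma 2 (Positive isotropic subspaces).** Let $\Phi$ be a real symmetric $2n\times2n$ matrix, and let $k=\min_{t\in\mathbb R}n_+(\Phi+it\mathcal J)$. Then $\Phi$ is positive definite on some real isotropic subspace of dimension $k$.

*Proof:* For large $|t|$ we have $n_+(\Phi+it\mathcal J)=n$, so $k\le n$. Assume $k\ge1$. The $k$th largest eigenvalue of $\Phi+it\mathcal J$ is positive and continuous in $t$, and it tends to infinity with $|t|$. It therefore has a positive lower bound. Hence we may replace $\Phi$ by a nearby $\Phi'\prec\Phi$, chosen so that $\mathcal J\Phi'$ has distinct eigenvalues, and retain $n_+(\Phi'+it\mathcal J)\ge k$ for all $t$. A subspace that is positive for $\Phi'$ is positive for $\Phi$.

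Apply Lemma 1 to $\Phi'$. Let the blocks of type (i) have total dimension $2n_0$. Let the other blocks have parameters $\beta_1,\dots,\beta_e$ and $\gamma_1,\gamma_2,\dots$. On the blocks of type (i), the matrix $\Phi'+it\mathcal J$ is nonsingular for all real $t$, so it always has $n_0$ positive eigenvalues there. On the other blocks, its eigenvalues in normal coordinates are $\beta_i\pm t$ and $-\gamma_j\pm t$. Thus, for $t\ge0$,
$$k\le n_0+e+\#\{i:\beta_i>t\}+\#\{j:\gamma_j<t\}. \tag{5}$$

Form the bipartite graph that joins $i$ to $j$ when $\beta_i>\gamma_j$. Take a minimum vertex cover. Let $t$ be the largest $\beta_i$ whose index is outside the cover, or $t=0$ if there is none. Every index counted in the last two terms of (5) lies in the cover. By König's theorem, the graph has a matching of size at least $k-n_0-e$.

We now choose an isotropic subspace on which $\Phi'$ is positive, block by block.

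- On the blocks of type (i), take $p=x$. This gives $n_0$ dimensions.
- On an unmatched block of type (ii), take $p=0$. This gives one dimension.
- On a matched pair, with coordinates $(x_1,p_1)$ and $(x_2,p_2)$, take $x_2=x_1$ and $p_2=-p_1$. This plane is isotropic, and the form on it is $(\beta_i-\gamma_j)(x_1^2+p_1^2)$. This gives two dimensions.

The direct sum is isotropic and positive, and its dimension is at least $k$. ∎

**Theorem 3 (Counting circle criterion).** Let $W\in\mathbb R^{n\times n}$. For each diagonal $Q\succ0$, the least $m$ such that $Q$ certifies $W+BK$ for some $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$ is $\max_\omega\nu_Q(\omega)$. Consequently,
$$\boxed{\;m_c(W)=\min_{Q\succ0\ \mathrm{diagonal}}\ \max_{\omega\in\mathbb R}\ \nu_Q(\omega).\;} \tag{6}$$

*Proof:* *Necessity.* Evaluate the strict inequality (2), written for $W+BK$, at the complex vector $(v/(a+i\omega),\,v)$ with $v\ne0$. The terms containing $P$ cancel, and we obtain
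$$v^*H_Q(\omega)v+\operatorname{Re}\frac{v^*QBKv}{a+i\omega}<0. \tag{7}$$
Thus $H_Q(\omega)$ is negative definite on $\ker K$, and so $\nu_Q(\omega)\le m$.

*Sufficiency.* Replacing $W$ by $Q^{1/2}WQ^{-1/2}$, we may assume $Q=I$. Let $m=\max_\omega\nu_I(\omega)$. Write $W=W_s+N$, with $W_s$ symmetric and $N$ skew-symmetric. By a Schur complement, the strict inequality (2) is $4aP-(P+W)^\top(P+W)\succ0$. Under the substitution $P=2aI-W_s+X$, with $X$ symmetric, it becomes
$$E-(N+X)^\top(N+X)\succ0,\qquad E=4a(aI-W_s). \tag{8}$$

Let $\Phi$ be the matrix of the quadratic form $x^\top Ex-|Nx+p|^2$. Then
$$\Phi+it\mathcal J=\begin{bmatrix}E+N^2&N+itI\\-N-itI&-I\end{bmatrix}.$$
The Schur complement of the lower right block is $E+t^2I-2itN$. For $t=-2\omega$, this equals $-4(a^2+\omega^2)H_I(\omega)$. Hence $n_+(\Phi+it\mathcal J)=n-\nu_I(\omega)$. Lemma 2 gives an isotropic subspace of dimension $n-m$ on which $\Phi$ is positive definite.

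The form is nonpositive when $x=0$. So this subspace is a graph $p=X_0x$ over a subspace $V\subset\mathbb R^n$ of dimension $n-m$. Isotropy says that $y^\top X_0x=x^\top X_0y$ for $x,y\in V$. Therefore $X_0$ extends to a symmetric matrix $X$ on $\mathbb R^n$. For this $X$, the left side of (8) is positive definite on $V$.

Let the $m$ columns of $B$ span $V^\perp$. Replacing $W$ by $W-\kappa BB^\top$ leaves $N$ unchanged and adds $4a\kappa BB^\top$ to $E$. By Finsler's lemma [18], (8) then holds on all of $\mathbb R^n$ for large $\kappa$. ∎

For fixed $Q$, the count can change only at frequencies given by the imaginary eigenvalues of $\mathcal J\Phi$. We make no claim about the complexity of the minimization over $Q$.

**Corollary 4 (Prescribed inputs).** Given $B$ and $Q$, the following are equivalent:

- (i) $Q$ certifies $W+BK$ for some $K$;
- (ii) $H_Q(\omega)$ is negative definite on $\ker(B^\top Q)\subset\mathbb C^n$ for every $\omega$;
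- (iii) $Q$ certifies $W-\kappa BB^\top Q$ for all large $\kappa$.

In particular, inputs attached to a set of neurons suffice if and only if the subnetwork of the remaining neurons can be certified.

*Proof:* Inequality (7) shows that (i) implies (ii). The feedback in (iii) subtracts $\kappa a(a^2+\omega^2)^{-1}QBB^\top Q$ from $H_Q(\omega)$. For large $|\omega|$, the matrix $H_Q(\omega)$ is already negative definite. On the remaining compact interval, (ii), Finsler's lemma, and compactness give one $\kappa$ that works for all $\omega$. Theorem 3 with $m=0$ then gives (iii), which implies (i). When $B$ consists of coordinate vectors, $\ker(B^\top Q)$ consists of the vectors supported on the remaining neurons. ∎

*Remark 1 (Sharing an input):* Take $c=0$ and
$$W=\operatorname{diag}\Big(\tfrac{21}{20},\ \begin{bmatrix}0&4\\-4&0\end{bmatrix}\Big).$$
Neither module is S-contracting; the second is a counterexample discussed in [1]. Hence $m_0^{\rm node}(W)=2$. With $Q=I$, the first module fails the circle criterion for $|\omega|\le1/\sqrt{20}$. The second fails it, in one direction, for $2-\sqrt3\le|\omega|\le2+\sqrt3$. These bands are disjoint, so $m_0(W)=1$.

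*Remark 2 (Half the neurons generically suffice):* Split $W$ into four square blocks of size $n/2$, and suppose that $W_{12}$ is invertible. Subtracting
$$\begin{bmatrix}I\\W_{22}W_{12}^{-1}\end{bmatrix}\begin{bmatrix}W_{11}&W_{12}\end{bmatrix}$$
leaves a strictly triangular matrix. It is diagonally similar to arbitrarily small matrices, so $m_c(W)\le n/2$. The next section shows that this bound is asymptotically attained at high gain.

## IV. The Input Number of a Random Network

Define the effective gain
$$r_\star=\frac{g}{1-c}\cdot\begin{cases}\sqrt{2(1+\tau)},&\tau\ge-\tfrac13,\\[1mm] \dfrac{1-\tau}{2\sqrt{|\tau|}},&\tau\le-\tfrac13.\end{cases} \tag{9}$$
This is the maximum of $r(s)$ over $s=1/(a+i\omega)$. Indeed, with $u=a^2/(a^2+\omega^2)\in(0,1]$, we have $r(s)^2=2g^2a^{-2}u(1-\tau+2\tau u)$. The maximum is at $u=1$ in the first case and at $u=(1-\tau)/(4|\tau|)$ in the second.

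**Theorem 5 (Semicircle law for the input number).** Fix $g>0$, $\tau\in[-1,1]$, and $c\in[0,1)$, and let $W$ satisfy (3). As $n\to\infty$, in probability,
$$\frac{m_c(W)}{n}\to\alpha(r_\star),\qquad \frac{m_c^{\rm node}(W)}{n}\to\Big(1-\frac1{r_\star^2}\Big)_+ . \tag{10}$$

*Table I. The limits (10) for independent weights and $c=0$.*

| Gain $g$ | $\le1/\sqrt2$ | $1$ | $2$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|
| Designed inputs | $0$ | $0.091$ | $0.280$ | $0.410$ | $1/2$ |
| Single-neuron inputs | $0$ | $0.5$ | $0.875$ | $0.98$ | $1$ |

The upper bounds use $Q=I$. For the lower bounds we must exclude all other multipliers. These may depend on $W$ and may be arbitrarily ill-conditioned.

### A. A lower bound for all multipliers

Fix $s\in\mathbb C\setminus\{0\}$, write $r=r(s)$, and set
$$f(x)=x\,\alpha(r\sqrt x),\qquad 0\le x\le1.$$
By (4), $f'(x)=\pi^{-1}\arccos\big(1/(r\sqrt x)\big)$ when $r\sqrt x>1$, and $f'(x)=0$ otherwise. Hence
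$$0\le f'\le\tfrac12. \tag{11}$$
The next two lemmas are proved in the appendices. The first is standard. The second says that a bounded distortion cannot substantially reduce the number of large eigenvalues.

**Lemma 6 (Tall Gaussian matrices).** For each $\epsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. If $Y$ is an $N\times k$ matrix with independent $\mathcal N(0,1/n)$ entries, and $k+\epsilon n\le N\le n$, then
$$\mathbb P\Big(\|Y\|\le3,\ \min_{|x|=1}|Yx|\le\delta\Big)\le4^{-n}.$$

**Lemma 7 (Bounded distortions).** For each $\epsilon>0$ there is $\eta>0$ such that, for each $\Lambda\ge1$, the following holds for some $\kappa>0$ and all large $n$. Let $A_1,A_2\in\mathbb R^{n\times k}$ be deterministic, with $A_1^\top A_2=I_k$ and $\|A_1\|,\|A_2\|\le\Lambda$. With probability at least $1-e^{-\kappa n^2}$, the matrix $\operatorname{He}(sA_1^\top WA_2)$ has at least $nf(k/n)-\epsilon n$ eigenvalues greater than $1+\eta$.

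**Proposition 8 (All multipliers and all subnetworks).** Fix $\epsilon\in(0,1)$. W.h.p., for every index set $S\subset\{1,\dots,n\}$ and every positive diagonal $Q$ on $S$,
$$n_+\big(\operatorname{He}(Q(sW_{SS}-I))\big)\ge nf(|S|/n)-4\epsilon n. \tag{12}$$

*Proof:* The idea is to separate the largest entries of $Q$ from a band in which the entries are comparable. Each large entry costs two dimensions and yields one positive direction. By (11), this exchange never lowers the count.

*Step 1: Constants.* Let $\delta$ and $\eta$ be given by Lemmas 6 and 7, and put $h=\lceil\epsilon n\rceil$. If $T$ and $U$ are disjoint, the block $W_{TU}/g$ has independent $\mathcal N(0,1/n)$ entries. A union bound over at most $3^n$ pairs shows that, w.h.p., $\|W\|\le3g$ and
$$|W_{TU}x|\ge\delta g|x|\quad\text{for all $x$ and all disjoint $T,U$ with } |T|\ge|U|+h. \tag{13}$$
The same holds for $W^\top$. Set
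$$C_1=1+9/\delta^2,\qquad C_2=1+\frac{2+3g|s|}{\delta g|s|},\qquad C_3=1+3g|s|.$$
Let $J_0=\lceil1/\epsilon\rceil$ and $\Lambda_{J_0}=1$. By downward recursion in $j$, define
$$\eta_j=\frac{\eta}{2C_1\Lambda_j},\qquad \Gamma_j=1+C_2^2C_3+\frac{C_2^2C_3^2}{\eta_j},\qquad \Lambda_{j-1}=\Gamma_j^2\Lambda_j.$$
None of these constants depends on $n$.

*Step 2: A uniform event.* Fix $1\le j\le J_0$ and disjoint index sets $T,M,U$. Fix a diagonal $Q'$ on $M\cup U$ whose entries lie in $\{1/n,2/n,\dots,1\}$ and are at least $1/\Lambda_j$ on $M$. Let
$$V_0=\{y\in\mathbb R^{M\cup U}:W_{T,M\cup U}\,y=0\},\qquad k=\dim V_0.$$
Condition on $W_{T,M\cup U}$. This block is independent of the principal submatrix on $M\cup U$. Suppose that
$$|y|^2\le C_1|y_M|^2\quad\text{on }V_0. \tag{14}$$
Then $y^\top Q'y\ge|y|^2/(C_1\Lambda_j)$ on $V_0$. Let the columns of $A_2$ be a $Q'$-orthonormal basis of $V_0$, and let $A_1=Q'A_2$. Both matrices have norm at most $(C_1\Lambda_j)^{1/2}$.

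By Lemma 7, except with conditional probability $e^{-\kappa n^2}$, the complexification of $V_0$ contains a subspace $V_+$ such that
$$\dim V_+\ge nf(k/n)-\epsilon n,\qquad \operatorname{Re}\,y^*Q'(sW-I)y\ge2\eta_j|y|^2\quad\text{on }V_+. \tag{15}$$
There are only $e^{O(n\log n)}$ choices of $(j,T,M,U,Q')$. So, w.h.p., (14) implies (15) for all of them. The same holds for $W^\top$. The rest of the proof is deterministic.

*Step 3: Sorting the multiplier.* If $|S|<2h-1$, then (12) is trivial for large $n$. Otherwise, delete fewer than $2h$ indices so that $N=2Jh-1$ remain, with $1\le J\le J_0$. Deleting indices cannot increase $n_+$. Relabel so that the entries of $Q$ satisfy $q_1\ge\dots\ge q_N$, and put
$$\rho_j=q_{jh}/q_{N+1-jh},\qquad 1\le j\le J.$$
Since $\rho_J=1$, there is a least $j$ with $\rho_j\le\Lambda_j$. If $j\ge2$, then
$$\frac{q_{(j-1)h}}{q_{jh}}\cdot\frac{q_{N+1-jh}}{q_{N+1-(j-1)h}}=\frac{\rho_{j-1}}{\rho_j}>\Gamma_j^2 .$$
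One of the two factors therefore exceeds $\Gamma_j$. Replacing $(W,Q)$ by $(W^\top,Q^{-1})$ exchanges these factors. It also preserves the inertia in (12), by congruence with $Q^{-1}$ and complex conjugation. So we may assume that the first factor exceeds $\Gamma_j$.

Normalize $q_{jh}=1$ and define
$$T=\{1,\dots,(j-1)h\},\qquad R=\{jh,\dots,N\},\qquad M=\{jh,\dots,N+1-jh\}.$$
Let $U$ consist of the last $(j-2)_+h$ indices. Then $q_i\ge\Gamma_j$ on $T$, $q_i\le1$ on $R$, and $q_i\ge1/\Lambda_j$ on $M$. Also $|R|\ge|T|+h$, and
$$k\ge|M|+|U|-|T|\ge|S|-2|T|-5h. \tag{16}$$

*Step 4: Building a positive subspace.* Write $F(x)=\operatorname{Re}\sum_iq_i\bar x_i(sWx-x)_i$.

If $U$ is nonempty, then $|T|=|U|+h$. So (13) gives $\delta|y_U|\le3|y_M|$ on $V_0$, and (14) holds. If $U$ is empty, (14) is trivial. Round the entries of $Q$ on $M\cup U$ up to multiples of $1/n$. This changes $F(y)$ by at most $C_3|y|^2/n$. By (15), for large $n$,
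$$F(y)\ge\eta_j|y|^2\quad\text{on }V_+.$$

For $\xi\in\mathbb C^T$, define $z$ on $T\cup R$ as follows. Put $z_T=\xi$, and let $z_R$ be the least-norm solution of
$$sW_{TR}z_R=2\xi-sW_{TT}\xi.$$
By (13) for $W^\top$, this solution exists and $|z|\le C_2|\xi|$. It depends linearly on $\xi$.

Let $x=y+z$ with $y\in V_+$. Then $x_T=\xi$ and $(sWx-x)_T=\xi$. Splitting $F$ into its terms over $T$ and over $R$ gives
$$F(x)\ge\Gamma_j|\xi|^2+\eta_j|y|^2-C_3\big(2C_2|y||\xi|+C_2^2|\xi|^2\big).$$
By the choice of $\Gamma_j$, this is positive unless $(y,\xi)=0$. Hence $F$ is positive definite on a subspace of dimension $|T|+\dim V_+$. By (11), (15), and (16),
$$|T|+\dim V_+\ge|T|+nf(|S|/n)-\tfrac12(2|T|+5h)-\epsilon n .$$
For large $n$, the right side is at least $nf(|S|/n)-4\epsilon n$. ∎

### B. Proof of Theorem 5

*Lower bounds.* Choose $s=1/(a+i\omega)$ with $r(s)=r_\star$. Proposition 8 with $S=\{1,\dots,n\}$ shows that, w.h.p., $\nu_Q(\omega)\ge(\alpha(r_\star)-4\epsilon)n$ for every $Q$. By (6), the same bound holds for $m_c(W)$.

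Now let $S$ be the set of unactuated neurons in a successful single-neuron design. By Corollary 4, the left side of (12) vanishes for some $Q$. Thus $f(|S|/n)\le4\epsilon$. The function $f$ is nondecreasing and is positive for $x>r_\star^{-2}$. Since $\epsilon$ is arbitrary, $|S|/n\le r_\star^{-2}+o(1)$ in probability.

*Upper bounds.* Take $Q=I$ and $\eta\in(0,1)$. The set $\{1/(a+i\omega):\omega\in\mathbb R\}$ is bounded, so it has a finite $\eta/(3g)$-net. By (G1), w.h.p., each $\nu_I(\omega)$ is at most the number of eigenvalues of $\operatorname{He}(sW)$ in $[1-\eta,\infty)$ for some net point $s$. By (G2),
$$\max_\omega\nu_I(\omega)\le n\,\alpha\big(r_\star/(1-\eta)\big)+o(n).$$
Apply Theorem 3 and let $\eta\to0$.

Finally, fix $x\in(0,1]$ with $r_\star\sqrt x<1$, and let $S$ consist of the first $\lfloor xn\rfloor$ neurons. The largest eigenvalue of $\operatorname{He}(sW_{SS})$ tends to $r(s)\sqrt x$. With the same net and a small $\eta$, this shows that $W_{SS}$ satisfies the circle criterion w.h.p. By Corollary 4, inputs attached to the other neurons suffice. ∎

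*Remark 3 (The binding frequency):* For $\tau\ge-1/3$, the maximum in (9) is attained at $\omega=0$. The inequality $H_Q(0)\prec0$ is Lyapunov diagonal stability of $W-aI$. In this range, Proposition 8 shows that S-contraction needs asymptotically no more inputs than this weaker property. For $\tau<-1/3$, the maximum is attained at a nonzero frequency. At $\tau=-1$, diagonal stability holds with no inputs, while S-contraction needs a positive fraction as soon as $g>1-c$.

## V. A Lower Bound Without Certificates

Theorem 5 concerns linear feedback and a sufficient condition for contraction. We now drop both restrictions. Write $[\cdot]_+$ for the ReLU, and consider the closed loop
$$\dot x=-x+[\,Wx+Bk(x,z)+b\,]_+,\qquad \dot z=\phi(x,z). \tag{17}$$
Here $z\in\mathbb R^d$ is the controller state and $b\in\mathbb R^n$ is a constant bias. The controller may depend on $W$, but not on $b$. The feedback of Section III makes (17) contracting for every $b$, because a biased ReLU has slopes in $[0,1]$.

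**Theorem 9 (Linearly many inputs are necessary).** Let $\tau=0$ and $g>1$. There is $\varepsilon(g)>0$ such that the following holds w.h.p. For every $m<\varepsilon(g)n$, every $d\ge0$, every $B\in\mathbb R^{n\times m}$, and all continuous maps $k$ and $\phi$, there is a bias $b$ for which:

- (i) the vector field of (17) takes the same value at two distinct points, so (17) is not contracting in any norm;
- (ii) if $d=0$, the system has two distinct equilibria.

*Proof:* We find many approximate eigenvectors of $W$ for the value $g$, and then apply the Borsuk–Ulam theorem.

*Step 1: Singular subspaces.* Let $Z=W-gI$. Its singular values $\sigma_1<\dots<\sigma_n$ are almost surely positive and distinct. Put $\ell=\lceil0.6n\rceil$. Let $\mathcal L$ be spanned by the first $\ell$ left singular vectors, and let $V_1$ be spanned by the first $\lceil0.1n\rceil$ right singular vectors. We claim that the following hold w.h.p., for constants $\delta_0>0$ and $c_0\in(0,1]$:

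- (a) $\sigma_{\ell+1}\ge\delta_0$;
- (b) $\sum_i|v_i||p_i|\ge c_0|v||p|$ for all $v\in V_1$ and $p\in\mathcal L$;
- (c) for each fixed $\delta>0$, there is $\varepsilon\in(0,0.1)$ such that $\sigma_{\lceil\varepsilon n\rceil}\le\delta$ w.h.p.

Let $\delta_1$ be given by Lemma 6 with $\epsilon=0.05$. For (a), fix a set $U$ of $n-\ell$ indices, with complement $T$. For $x\in\mathbb R^U$ we have $|Zx|\ge|W_{TU}x|\ge g\delta_1|x|$ w.h.p. The Courant–Fischer theorem gives (a) with $\delta_0=g\delta_1$.

For (b), we use the spreading property of random subspaces, which goes back to Kashin [19]. The law of $Z$ is invariant under orthogonal conjugation. So each of $V_1$ and $\mathcal L$ is distributed as the range of a Gaussian matrix. Apply Lemma 6 to its row submatrices, with a union bound. W.h.p., every unit vector of $V_1$ has norm at least $\delta_1/3$ on every set of at least $0.2n$ coordinates. It therefore has fewer than $0.2n$ coordinates of modulus below $\delta_1/(3\sqrt n)$. The same holds for $\mathcal L$ with $0.7n$ in place of $0.2n$. At least $0.1n$ coordinates are large for both vectors, which gives (b) with $c_0=\delta_1^2/90$.

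For (c), take an integer $J\ge2+2g^2/\delta^2$ and set $Y=\sum_{j=0}^{J-1}(W/g)^j$. Then $ZY=g((W/g)^J-I)$. By (G3),
$$\|Y\|_F^2/n\to J,\qquad \|ZY\|_F^2/n\to2g^2,$$
and $\|Y\|\le3^J$ w.h.p. If $e$ singular values of $Z$ are at most $\delta$, then
$$\|ZY\|_F^2\ge\delta^2\big(\|Y\|_F^2-9^Je\big).$$
Hence $e\ge9^{-J}n$ w.h.p., which gives (c) with $\varepsilon=9^{-J}$.

*Step 2: An odd map.* Set
$$\theta=\min\{g-1,\ c_0\delta_0/4\},\qquad \delta=\theta c_0/2,$$
and take $\varepsilon=\varepsilon(g)$ from (c). Let $V\subset V_1$ be spanned by the first $\lceil\varepsilon n\rceil$ right singular vectors. Then $ZV\subset\mathcal L$, and $|Zv|\le\delta|v|$ on $V$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. By (a), the matrix $Z^\sharp=Z^{-1}(I-\Pi)$ has norm at most $1/\delta_0$.

For $(v,y,z)\in V\times\mathbb R^n\times\mathbb R^d$, put
$$x=v+Z^\sharp y,\qquad p=Zv-\Pi y\in\mathcal L,\qquad x^\pm=[\pm x]_+ .$$
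Let $\operatorname{clip}_x$ be the projection onto the box $\prod_i[-\theta|x_i|,\theta|x_i|]$. Consider the map
$$(v,y,z)\longmapsto\Big(y-\operatorname{clip}_x(y+p),\ \ k(x^+,z)-k(x^-,-z),\ \ \phi(x^+,z)-\phi(x^-,-z)\Big).$$
It is continuous and odd. Its domain has dimension $\lceil\varepsilon n\rceil+n+d$, and its target has the smaller dimension $n+m+d$. By the Borsuk–Ulam theorem, it vanishes at some $(v,y,z)\ne0$.

*Step 3: The zero satisfies $Zx=y$.* Vanishing of the first component means that
$$|y_i|\le\theta|x_i|,\qquad p_iy_i=\theta|p_i||x_i|\qquad\text{for all }i. \tag{18}$$
Thus $|y|\le\theta(|v|+|y|/\delta_0)$. It follows that $|y|\le2\theta|v|$ and $|x-v|\le c_0|v|/2$. By (b) and (18),
$$p^\top y=\theta\sum_i|p_i||x_i|\ge\tfrac12\theta c_0|p||v|=\delta|p||v|.$$
On the other hand,
$$p^\top y=p^\top\Pi y=p^\top Zv-|p|^2\le\delta|p||v|-|p|^2.$$
Hence $p=0$, and $Zx=Zv+(I-\Pi)y=y$. By (18),
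$$|(Wx)_i-gx_i|\le(g-1)|x_i|\qquad\text{for all }i. \tag{19}$$
If $v\ne0$, then $x\ne0$. If $v=0$, then $y=0$, and so $z\ne0$. In both cases, $(x^+,z)\ne(x^-,-z)$.

*Step 4: The bias.* The controller gives the same input $u$, and the same value of $\dot z$, at these two points. Write $w^\pm=Wx^\pm+Bu+b$, so that $w^+-w^-=Wx$.

If $x_i\ge0$, choose $b_i$ so that $w_i^+=x_i$. Then $w_i^-=x_i-(Wx)_i\le0$ by (19). If $x_i<0$, choose $b_i$ so that $w_i^-=-x_i$. Then $w_i^+=(Wx)_i-x_i\le0$ by (19).

Thus $[w^\pm]_+=x^\pm$, and $\dot x=0$ at both points. This proves (ii), and shows that the two points have the same velocity. The distance between solutions starting there has zero derivative at time zero, in every norm. Contraction at a positive rate is therefore impossible, which proves (i). ∎

*Remark 4 (Scope):* For independent weights with fixed $g>1$, Theorems 5 and 9 show that $\Theta(n)$ inputs are necessary and sufficient for contraction under every bias. The linear system with the same matrix is almost surely stabilizable through one input. Theorem 9 does not cover controllers that know the bias, and it gives no bound for $g\le1$.

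## VI. Conclusion

We determined the least number of inputs, and of outputs, required by the S-contraction designs of [1]. It is the maximal multiplicity with which the circle criterion fails, for the best diagonal multiplier. For Gaussian networks, this number per neuron converges to a tail of the semicircle law. For independent weights with $g>1$, linearly many inputs remain necessary for continuous dynamic controllers that do not know the bias, whatever norm is used.

Two questions remain open. The first is the complexity of the minimization over $Q$ in (6). The second is the exact fraction of inputs needed without a certificate. For $g>1$, our results place it between $\varepsilon(g)$ and $\alpha(\sqrt2g)$.

## Appendix A: Proof of Lemma 6

The unit sphere of $\mathbb R^k$ has a $(\delta/3)$-net with at most $(9/\delta)^k$ points. On the event in the lemma, some net point $x$ satisfies $|Yx|\le2\delta$. For a fixed unit vector $x$, bounding the Gaussian density by its maximum gives
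$$\mathbb P(|Yx|\le2\delta)\le\big(2\delta\sqrt{en/N}\big)^N\le(4\delta/\sqrt\epsilon)^N .$$
The total probability is at most $(36/\sqrt\epsilon)^n\delta^{\epsilon n}$. This is at most $4^{-n}$ when $\delta$ is small enough. ∎

## Appendix B: Proof of Lemma 7

For a finite positive measure $\mu$ on $\mathbb R$, write $\varphi_\mu(z)=\int(x-z)^{-1}\,d\mu(x)$, where $\operatorname{Im}z>0$. Let $\mu_t$ be the semicircle law of variance $t$, whose radius is $2\sqrt t$.

The hypothesis of the next lemma is the bound that Biane [20] obtained for free convolutions with $\mu_t$. The proof uses subordination, together with the mass preservation familiar from Boole's identity and [21].

**Lemma 10 (The semicircle is the most concentrated).** Let $\mu$ be a probability measure with $|\varphi_\mu|\le t^{-1/2}$ on the upper half-plane. Then $\mu([-y,y])\le\mu_t([-y,y])$ for every $y>0$.

*Proof:* By scaling, take $t=1$. We may assume $y<2$. The maximum principle gives $|\varphi_\mu|<1$. Define $\zeta=-\varphi_\mu-1/\varphi_\mu$. Then
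$$\operatorname{Im}\zeta=\big(|\varphi_\mu|^{-2}-1\big)\operatorname{Im}\varphi_\mu>0,$$
and $\zeta(iu)/(iu)\to1$ as $u\to+\infty$. The value $\varphi_{\mu_1}(\zeta)$ is the only root of $\varphi^2+\zeta\varphi+1=0$ in the upper half-plane. Hence $\varphi_\mu=\varphi_{\mu_1}\circ\zeta$.

Let $\varrho$ be the density of $\mu_1$, and let $\lambda$ be the measure with density $(\varrho-\varrho(y))_+$. The function $\varphi_\lambda\circ\zeta$ maps the upper half-plane into itself, and $-iu\,\varphi_\lambda(\zeta(iu))\to\lambda(\mathbb R)$. It is therefore the transform of a positive measure $\lambda'$ with the same total mass as $\lambda$.

Since $\mu_1\le\varrho(y)\,dx+\lambda$, we have $\operatorname{Im}\varphi_\mu\le\pi\varrho(y)+\operatorname{Im}\varphi_{\lambda'}$. Stieltjes inversion gives $\mu\le\varrho(y)\,dx+\lambda'$. Thus
$$\mu([-y,y])\le2y\varrho(y)+\lambda(\mathbb R)=\mu_1([-y,y]).\qquad∎$$

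*Proof of Lemma 7:* Choose $\eta>0$ so that $\alpha(u/(1+2\eta))\ge\alpha(u)-\epsilon/3$ for all $u\in[0,r]$. Let $\chi$ be zero on $(-\infty,1+\eta]$, one on $[1+2\eta,\infty)$, and affine in between. Put $X=\operatorname{He}(sA_1^\top WA_2)$. The number of eigenvalues of $X$ above $1+\eta$ is at least $\operatorname{tr}\chi(X)$.

*Concentration.* By the Hoffman–Wielandt inequality, $\operatorname{tr}\chi(X)$ is a Lipschitz function of the standard Gaussian matrix $G$, with constant at most $\sqrt2\,g|s|\Lambda^2/\eta$. By Gaussian concentration, it falls below its mean by $\epsilon n/3$ with probability at most $e^{-\kappa n^2}$. It remains to prove that, for large $n$ and uniformly in $A_1,A_2$,
$$\mathbb E\operatorname{tr}\chi(X)\ge nf(k/n)-2\epsilon n/3. \tag{20}$$

Suppose that (20) fails along a sequence with $n\to\infty$. The mean spectral distributions of $X$ have bounded second moments. Passing to a subsequence, we may assume that they converge weakly to a probability measure $\mu$, and that $k/n\to x$. Failure of (20) forces $x>0$ and $r>0$. Since $X$ and $-X$ have the same law, $\mu$ is symmetric.

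*The resolvent bound.* We use the standard derivation of the matrix Dyson equation [22]. Define $\mathcal S[Y]=\mathbb E[XYX]$ for deterministic $Y$. From (3),
$$\mathbb E[WYW^\top]=\tfrac{g^2}{n}\big(\operatorname{tr}(Y)I+\tau Y^\top\big),\qquad \mathbb E[WYW]=\tfrac{g^2}{n}\big(\tau\operatorname{tr}(Y)I+Y^\top\big).$$
Put $D_i=A_i^\top A_i$. Using $A_1^\top A_2=I$, we obtain $\mathcal S[Y]=\mathcal S_0[Y]+O(\|Y\|/n)$ in spectral norm, where
$$\mathcal S_0[Y]=\frac{g^2}{4n}\Big(|s|^2\operatorname{tr}(D_2Y)D_1+|s|^2\operatorname{tr}(D_1Y)D_2+2\tau\operatorname{Re}(s^2)\operatorname{tr}(Y)I\Big).$$
Every unit vector $v$ satisfies $|A_1v||A_2v|\ge1$. Hence, for unit vectors $v$ and $w$,
$$|A_1v|^2|A_2w|^2+|A_2v|^2|A_1w|^2\ge2 .$$
It follows that
$$\mathcal S_0[Y]\succeq\frac{r^2}{4n}\operatorname{tr}(Y)\,I\qquad\text{for all }Y\succeq0. \tag{21}$$

Fix $z$ with $\operatorname{Im}z>0$. Let $\mathcal R=(X-zI)^{-1}$ and $\mathcal M=\mathbb E\mathcal R$. Gaussian integration by parts gives
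$$I+z\mathcal M=\mathbb E[X\mathcal R]=-\mathbb E\big[\mathcal S[\mathcal R]\mathcal R\big].$$
The matrix $\mathcal S_0[\mathcal R]$ depends on $\mathcal R$ through three traces divided by $n$. Each has variance $O(n^{-2})$ by the Gaussian Poincaré inequality. Therefore
$$I+(zI+\mathcal S_0[\mathcal M])\mathcal M=O(1/n).$$
Multiply on the left by $\mathcal M^*$ and take imaginary parts, with $\operatorname{Im}Y=(Y-Y^*)/(2i)$. This gives
$$\operatorname{Im}\mathcal M=\mathcal M^*\big((\operatorname{Im}z)I+\mathcal S_0[\operatorname{Im}\mathcal M]\big)\mathcal M+O(1/n).$$
Let $\varphi_n=k^{-1}\operatorname{tr}\mathcal M$. Since $\operatorname{Im}\mathcal M\succeq0$ and $k^{-1}\operatorname{tr}(\mathcal M^*\mathcal M)\ge|\varphi_n|^2$, inequality (21) yields
$$\operatorname{Im}\varphi_n\ge\frac{r^2k}{4n}\,|\varphi_n|^2\operatorname{Im}\varphi_n-O(1/n).$$
In the limit, $\operatorname{Im}\varphi_\mu(z)>0$. Hence $|\varphi_\mu(z)|^2\le1/t$ with $t=xr^2/4$.

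*Conclusion.* By Lemma 10 and the symmetry of $\mu$,
$$\int\chi\,d\mu\ge\mu\big((1+2\eta,\infty)\big)\ge\alpha\Big(\frac{r\sqrt x}{1+2\eta}\Big)\ge\alpha(r\sqrt x)-\frac\epsilon3.$$
Thus $n^{-1}\mathbb E\operatorname{tr}\chi(X)$ tends to a limit of at least $f(x)-\epsilon/3$. This contradicts the failure of (20). ∎
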